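\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{Global Convergence and Implicit Stabilization of\\ Jacobian-Free Backpropagation for Equilibrium Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jacobian-free backpropagation (JFB) trains an equilibrium network by deleting an inverse Jacobian from its gradient. Existing guarantees assume that the network remains a contraction, a property that training need not preserve. We remove this assumption for linear equilibrium networks with a fixed readout. With normalized or clipped steps of any size, JFB converges to a global minimizer, even from initializations where it points uphill. We also identify the limit. From zero initialization, with all units observed and normalized steps of size at most one, the learned recurrent matrix has its spectrum in $[0,1)$. The exact gradient has no such property: from the same initialization, it can learn a matrix whose eigenvalues all exceed one. The proofs adapt the integration of layer dynamics that Girotti, Mitliagkas and Gidel used for Feedback Alignment.
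\end{abstract}

\section{Introduction}

An equilibrium network \cite{bai19} defines its hidden state as a fixed point of a single layer. Differentiating through the fixed point requires the solution of a second, adjoint, linear system. Jacobian-free backpropagation (JFB) \cite{fung}, also known as one-step differentiation, skips that system and backpropagates through only one application of the layer. The method is cheap and widely used (see \cite{yang} for a recent application). Its update is not the gradient of the loss, however, and it can be far from the gradient when the recurrence is strong.

To fix ideas, consider the linear equilibrium network
\[
z=Wz+Ux,\qquad \hat y=Cz,\qquad x\in\R^d,\ z\in\R^m,\ \hat y\in\R^k,
\]
trained with the square loss. It is \emph{well posed} if $M:=I-W$ is invertible. Both algorithms add $\eta\,\E[\delta z^\top]$ to $W$ and $\eta\,\E[\delta x^\top]$ to $U$. They differ in the signal $\delta$:
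\begin{align}
\delta&=M^{-\top}C^\top(y-\hat y), \tag{GD}\\
\delta&=C^\top(y-\hat y). \tag{JFB}
\end{align}
We study the following problem. \emph{If nothing forces the layer to be a contraction, does JFB still minimize the loss, and is the equilibrium that it learns stable?}

\paragraph{Related and previous work.}
Fung et al.\ \cite{fung} prove that JFB gives a descent direction when the layer is a contraction and its derivative in the weights is well conditioned. Geng et al.\ \cite{geng} give sufficient conditions of the same kind for a family of inexact gradients. Bolte, Pauwels and Vaiter \cite{bolte} bound the error of one-step differentiation in terms of the contraction factor and obtain approximate critical points. These hypotheses concern the current weights, so they must be assumed or enforced throughout training. Global convergence is known for the \emph{exact} gradient, in linear \cite{kawaguchi} and overparametrized \cite{ling} models. In practice, equilibrium networks tend to lose stability during training, which has motivated penalties \cite{bai21} and architectural constraints \cite{sato}. We know of no global convergence theorem for JFB without contraction, and of no description of the weights it selects.

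Our method comes from Girotti, Mitliagkas and Gidel \cite{gmg}, who study Feedback Alignment in feedforward networks. Since the same error factor drives every layer, they eliminate it between two equations and integrate. This gives laws such as $\theta_2=\theta_1^2/(2d)+K$. Under Euler steps the law acquires a sum of squared increments, which they bound by the sum of the increments themselves. JFB also replaces a weight-dependent backward map by a fixed one, and we carry out both steps for it, with matrices that need not commute.

Some other ingredients have precedents. A law confining the weights of a linear equilibrium model to spheres appears, for the exact gradient, in \cite{dr}. Normalized updates for implicitly defined controllers, and their orthogonality to the current parameter, are classical in adaptive control \cite{grc,bkw}. The estimate that closes our main proof is in the style of Novikoff's perceptron bound \cite{novikoff}.

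\paragraph{Our contributions.}
\begin{itemize}\itemsep1pt
\item For one output, with $W$, $U$ and $C$ all trained, the JFB flow converges exponentially under a condition on the initialization alone (Section~\ref{sec:one}).
\item For any number of outputs and a fixed readout, discrete JFB converges to a global minimizer for every normalized step size (Section~\ref{sec:many}).
\item When all units are observed, JFB selects a stable network, which we compute for small steps. The exact gradient can select an unstable one (Section~\ref{sec:reg}).
\item A companion bound holds for fully observed nonlinear networks (Section~\ref{sec:nonlinear}).
\end{itemize}

In the linear setting the data have finite second moments and $\Sigma:=\E[xx^\top]\succ0$. We write
\[
T=\E[yx^\top]\Sigma^{-1},\qquad Z=M^{-1}U,\qquad R=T-CZ,\qquad \ell=\tr(R\Sigma R^\top).
\]
Thus $\E[(y-\hat y)x^\top]=R\Sigma$, and $\ell$ is the excess mean square error. Equilibria are computed exactly. The operator norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$.

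\section{Warm-up: One output}\label{sec:one}

Let $k=1$, $C=c^\top$ and $e=\Sigma R^\top\in\R^d$, and let the readout follow its own gradient. In continuous time, JFB reads
\begin{equation}\label{eq:flow}
\dot c=Ze,\qquad \dot U=ce^\top,\qquad \dot W=c\,(Ze)^\top .
\end{equation}
Eliminating the error gives $\dot W=c\,\dot c^\top$ and $\dot MM^\top+\dot UU^\top=0$. Hence
\begin{equation}\label{eq:laws}
K:=M+M^\top+cc^\top\qquad\text{and}\qquad G:=MM^\top+UU^\top
\end{equation}
are constant. The first law is that of \cite{gmg}, with the recurrent matrix in the role of the second layer: the symmetric part of $W$ equals $cc^\top/2$ up to a constant.

\begin{thm}\label{thm:one}
Suppose that $\|W_0\|<1$ and $\gamma:=\lambda_{\max}(c_0c_0^\top-W_0W_0^\top-U_0U_0^\top)>0$. Then the solution of \eqref{eq:flow} is well posed for all $t\ge0$, the weights converge, and
\[
\ell(t)\le \ell(0)\,e^{-2a_0\lambda_{\min}(\Sigma)t},\qquad a_0=\sqrt{1+\gamma\lambda_{\min}(K)/\|G\|}-1>0 .
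\]
\end{thm}

The proof is in Appendix~\ref{app:one}. The hypotheses hold, for instance, when $W_0=0$ and $c_0$ is not in the range of $U_0$.

Contraction can already fail here. Take $m=d=1$, $W_0=0$, $c_0>U_0>\sqrt3$ and $T<0$. The proof shows that $c$ and $M$ stay positive, so $U$ must cross zero. At that moment \eqref{eq:laws} gives $W=1-\sqrt{1+U_0^2}<-1$.

\section{Many outputs: discrete dynamics}\label{sec:many}

From now on $C$ is fixed and has rank $k$. The case $C=I$, in which the equilibrium itself is the prediction, is the usual one in inverse problems. The JFB iteration is
\begin{equation}\label{eq:jfb}
W_{t+1}=W_t+\eta_tC^\top R_t\Sigma Z_t^\top,\qquad U_{t+1}=U_t+\eta_tC^\top R_t\Sigma .
\end{equation}

\subsection{Two integrated identities}

Introduce the block matrices
\[
\Theta_t=[\,M_t,\,-U_t\,],\qquad V_t=\begin{bmatrix}Z_t\\ I_d\end{bmatrix},\qquad \Xi=C^\top[\,C,\,-T\,],
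\]
and put $H_t=\eta_tV_t\Sigma V_t^\top\succeq0$. The equilibrium equation says $\Theta_tV_t=0$, and $\Xi V_t=-C^\top R_t$. Therefore \eqref{eq:jfb} becomes
\begin{equation}\label{eq:compact}
\Theta_{t+1}=\Theta_t+\Xi H_t,\qquad \Theta_tH_t=0 .
\end{equation}
Multiplying \eqref{eq:compact} by its own transpose, or by $\Xi^\top$, and telescoping gives the following.

\begin{prop}\label{prop:laws}
The matrices $G_t=\Theta_t\Theta_t^\top$ and $\Gamma_t=\Theta_t\Xi^\top$ satisfy
\[
G_t=G_0+\sum_{j<t}\Xi H_j^2\,\Xi^\top,\qquad \Gamma_t=\Gamma_0+\sum_{j<t}\Xi H_j\,\Xi^\top .
\]
In particular, $\Gamma_t-\Gamma_t^\top$ is constant. If $\|H_j\|\le\eta_+$ for all $j$, then
\begin{equation}\label{eq:compare}
0\preceq G_t-G_0\preceq\eta_+(\Gamma_t-\Gamma_0).
\end{equation}
\end{prop}

The first identity is the second law of \eqref{eq:laws} with its Euler correction. The identity for $\Gamma_t$ depends on the feedback being fixed. It provides a monotone quantity even while the loss increases, and its conserved skew part will determine the limit. Inequality \eqref{eq:compare} is the matrix form of the comparison between squared and plain increments in \cite{gmg}.

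\subsection{Convergence for every step size}

Let $N_t=\tr(V_t\Sigma V_t^\top)=\E[\|z\|^2+\|x\|^2]$ be the mean activity. We call the steps \emph{admissible} if every iterate is well posed and
\begin{equation}\label{eq:steps}
\eta_-\le\eta_tN_t\le\eta_+\qquad\text{for some constants }0<\eta_-\le\eta_+<\infty .
\end{equation}
Well-posedness excludes at most $m$ values of each $\eta_t$, because $\det M_{t+1}$ is a polynomial in $\eta_t$ that does not vanish at $0$. The main example is the \emph{normalized rule} $\eta_t=\eta/N_t$.

\begin{thm}\label{thm:main}
Suppose that $M_0$ and $CM_0^{-1}C^\top$ are invertible. For any admissible steps, $\sum_t\ell_t<\infty$, and $(W_t,U_t)$ converges to a well-posed global minimizer. For every $\varepsilon>0$,
\begin{equation}\label{eq:count}
\#\{t:\ell_t>\varepsilon\}\le
\frac{4\|\Xi\|_F\|\Theta_0\|_F+\eta_+\|\Xi\|_F^2}{\eta_-\,\lambda_{\min}(CC^\top)}
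\Big(\beta+\frac{\alpha}{\varepsilon}\Big),
\end{equation}
where $\alpha,\beta$ are given in \eqref{eq:ab}. For $C=I$ they are $\alpha=\tr\Sigma+2\tr(T\Sigma T^\top)$ and $\beta=2$.

The normalized rule is admissible for all but countably many $\eta>0$. A constant step with norm clipping of the update satisfies \eqref{eq:steps}, for any step size and any clipping threshold.
\end{thm}

See Appendix~\ref{app:main} for the proof. The hypothesis holds for almost every $W_0$, for every $W_0$ with $\|W_0\|<1$, and, if $C=I$, for every well-posed $W_0$.

The theorem cannot be deduced from a continuous-time limit. Take $m=k=d=1$, $C=\Sigma=1$, $W_0>1$ and $Z_0\ne T$. The flow is $\dot Z=G^{-1/2}(Z-T)(1+Z^2)^{3/2}$, so it increases the loss and blows up in finite time. The discrete iterates can step across the singular value $W=1$, and they converge.

\section{Implicit regularization phenomena}\label{sec:reg}

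Let $C=I$. Every pair $(W,(I-W)T)$ with $I-W$ invertible minimizes the loss, but these minimizers are not equally useful. The iteration $z\leftarrow Wz+Ux$ converges from every starting point only if $W$ has spectral radius below one. A sufficiently damped iteration does so only if all eigenvalues of $W$ have real part below one. The loss does not see either property, so it is the algorithm that decides.

\subsection{JFB: stable limits}

\begin{thm}\label{thm:bias}
Let $W_0=0$, $U_0=0$ and $S=I+TT^\top$. For any admissible steps with $\eta_+\le1$, the eigenvalues of $W_\infty$ are real and lie in $[0,\,1-\|S\|^{-1/2}]$. Moreover,
\[
\big\|W_\infty-(I-S^{-1/2})\big\|\le\eta_+\|S\| .
\]
For the normalized rule with $\eta\le\|S\|^{-1/2}$ the convergence is linear:
\[
\limsup_{t\to\infty}\|R_t\|^{1/t}\le1-\frac{\eta\,\lambda_{\min}(\Sigma)}{\tr\Sigma+\tr(T\Sigma T^\top)} .
\]
\end{thm}

As the steps shrink, JFB thus selects the symmetric contraction $I-(I+TT^\top)^{-1/2}$. For a given $T$, this matrix does not depend on the input covariance, although the trajectory does. Stability of the damped iteration does not even require a special initialization.

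\begin{thm}\label{thm:generic}
Fix any $\eta>0$. For Lebesgue-almost every $(W_0,U_0)$, the normalized rule is admissible and all eigenvalues of $W_\infty$ have real part below one.
\end{thm}

\subsection{The exact gradient: unstable limits}

\begin{thm}\label{thm:gd}
For $m=k=2$ and $d=3$, there exist $T$ and $\Sigma\succ0$ such that the exact gradient flow, started at $W_0=0$, $U_0=0$, converges to a global minimizer at which both eigenvalues of $W$ are real and larger than one.
\end{thm}

The exact flow conserves $G$, which determines $M_\infty$ only up to a rotation. In our example three inputs are learned in succession, and the rotation accumulates until it exceeds a right angle. Under JFB, the symmetry of $\Gamma_t$ rules this out. The three theorems are proved in Appendix~\ref{app:reg}.

\section{Nonlinear units}\label{sec:nonlinear}

Consider $\hat y=z=\sigma(Wz+Ux)$, where the entrywise activation $\sigma:\R\to[-1,1]$ is nondecreasing and $1$-Lipschitz. Equilibria exist by Brouwer's theorem, but need not be unique. We use the matching loss, whose gradient in the preactivation is $z-y$. For the logistic function this is the cross-entropy. Online JFB is then
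\begin{equation}\label{eq:nl}
W_{t+1}=W_t+\eta(y_t-z_t)z_t^\top,\qquad U_{t+1}=U_t+\eta(y_t-z_t)x_t^\top .
\end{equation}

\begin{thm}\label{thm:nl}
Let $\|x_t\|\le r$ and $y_t=\sigma(W_*y_t+U_*x_t)$, where $\frac12(W_*+W_*^\top)\preceq(1-\mu)I$ for some $\mu>0$. If $0<\eta\le\mu/(m+r^2)$, then for every initialization and every choice of the equilibria $z_t$,
\[
\sum_t\|y_t-z_t\|^2\le\frac{\|W_0-W_*\|_F^2+\|U_0-U_*\|_F^2}{\eta\mu}.
\]
\end{thm}

The hypothesis is the monotonicity condition of \cite{wk}, imposed only on the network that generates the labels. The short proof in Appendix~\ref{app:nl} combines the single-neuron argument of \cite{hkw} with the positivity argument of output-error identification \cite{landau}.

\section{Final discussion}

For linear equilibrium networks with a fixed readout, JFB needs neither contraction nor descent in order to converge. When all units are observed, omitting the Jacobian also selects a stable solution, which the exact gradient may fail to do.

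Theorems \ref{thm:bias} and \ref{thm:generic} concern the limit. Intermediate iterates may require a root-finding solver. There is a simple regime where they do not. By \eqref{eq:compact}, $\Theta_{t+1}-\Xi=(\Theta_t-\Xi)(I-H_t)$. For $C=I$, zero initialization and $\eta_+\le2$, this gives $\|W_t\|\le\|T\|$ for all $t$. Every iterate is then a contraction if the inputs are scaled so that $\|T\|<1$.

We have not treated a trained readout with several outputs, unnormalized constant steps for general linear problems, or nonlinear networks with unobserved units. These cases remain open.

\appendix

\section{Convergence for one output}\label{app:one}

\subsection*{Proof of Theorem \ref{thm:one}}
We work on the maximal interval of existence and assume $\ell>0$, since otherwise the solution is constant. Write $\lambda=\lambda_{\min}(\Sigma)$ and $\kappa=\lambda_{\min}(K)$. As $\|W_0\|<1$, we have $\kappa>0$ and $G\succ0$.

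\paragraph{Alignment.}
By \eqref{eq:laws}, the matrix $cc^\top-WW^\top-UU^\top=K-G-I$ is constant. Hence $\|c\|^2\ge\gamma$. Put $\xi=M^{-1}c$ and $a=c^\top\xi=\xi^\top M\xi$. Then $\xi^\top K\xi=2a+a^2$ and $\|c\|^2\le\|G\|\|\xi\|^2$, so
\begin{equation}\label{eq:align}
(1+a)^2=1+\xi^\top K\xi\ge1+\kappa\|\xi\|^2\ge(1+a_0)^2 .
\end{equation}
Initially $a>0$, because $M_0+M_0^\top\succ0$. By continuity, $a\ge a_0$ throughout.

\paragraph{Decay of the loss.}
Differentiating $MZ=U$ gives $\dot Z=\xi e^\top(I+Z^\top Z)$. It follows that
\[
\dot R^\top=-\dot Z^\top c-Z^\top\dot c=-Be,\qquad B:=aI+(1+a)Z^\top Z .
\]
Thus $\dot\ell=-2e^\top Be$, and $e^\top Be\ge a\|e\|^2\ge a\lambda\ell$. This proves the rate.

\paragraph{No blow-up.}
We have $(1+a)(I+Z^\top Z)=B+I$ and $\|e\|\le\|Be\|/a_0$. Together with \eqref{eq:align}, this gives
\[
\|\dot Z\|_F=\frac{\|\xi\|}{1+a}\,\|Be+e\|\le\kappa^{-1/2}(1+a_0^{-1})\|Be\| .
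\]
Furthermore,
\[
\|Be\|\le\sqrt{\|B\|\,e^\top Be}\le\sqrt{\frac{\|B\|}{a\lambda}}\;\frac{e^\top Be}{\sqrt\ell}
=-\sqrt{\frac{\|B\|}{a\lambda}}\;\frac{d}{dt}\sqrt\ell ,
\]
and $\|B\|/a\le(1+a_0^{-1})(1+\|Z\|_F^2)$. Hence $\operatorname{arsinh}\|Z\|_F$ increases by at most a constant times $\sqrt{\ell(0)}$, and $Z$ is bounded.

The identity $M(I+ZZ^\top)M^\top=G$ now keeps $\det M$ away from zero, and \eqref{eq:laws} bounds $M$, $U$ and $c$. The solution is therefore global. Its speed is $O(\sqrt\ell)$, which is integrable, so the weights converge. \qed

\section{Convergence of the discrete algorithm}\label{app:main}

\subsection*{Proof of Theorem \ref{thm:main}}
Let $\nu=\lambda_{\min}(CC^\top)$, $J=M_0^{-1}C^\top(CM_0^{-1}C^\top)^{-1}$ and $Z_*=Z_0+JR_0$.

\paragraph{The hidden state is determined by the error.}
By \eqref{eq:compact}, the columns of $\Theta_t-\Theta_0$ lie in the range of $C^\top$. Hence
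\[
M_0(Z_t-Z_0)=\Theta_0V_t=(\Theta_0-\Theta_t)V_t=C^\top\Lambda_t
\]
for some matrix $\Lambda_t$. Applying $CM_0^{-1}$ gives $R_0-R_t=CM_0^{-1}C^\top\Lambda_t$. Therefore $Z_t=Z_*-JR_t$, whatever the step sizes. Consequently
\begin{equation}\label{eq:ab}
N_t\le\alpha+\beta\ell_t,\qquad \alpha:=\tr\Sigma+2\tr(Z_*\Sigma Z_*^\top),\qquad \beta:=2\|J\|^2 .
\end{equation}

\paragraph{Summability of the loss.}
Let $s_t=\tr(\Gamma_t-\Gamma_0)$. Since $\|H_j\|\le\tr H_j\le\eta_+$, inequality \eqref{eq:compare} gives $\|\Theta_t\|_F^2\le\|\Theta_0\|_F^2+\eta_+s_t$. Thus
\[
s_t=\langle\Theta_t-\Theta_0,\Xi\rangle\le\|\Xi\|_F\big(2\|\Theta_0\|_F+\sqrt{\eta_+s_t}\big)
\le2\|\Xi\|_F\|\Theta_0\|_F+\tfrac12\eta_+\|\Xi\|_F^2+\tfrac12s_t .
\]
On the other hand, $\tr(\Xi H_j\Xi^\top)=\eta_j\tr(CC^\top R_j\Sigma R_j^\top)\ge\nu\eta_j\ell_j$. Using \eqref{eq:steps} and \eqref{eq:ab}, we obtain
\[
\nu\eta_-\sum_{j<t}\frac{\ell_j}{\alpha+\beta\ell_j}\le s_t\le4\|\Xi\|_F\|\Theta_0\|_F+\eta_+\|\Xi\|_F^2 .
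\]
This proves \eqref{eq:count}. It also shows that $\ell_t\to0$, and then that $\sum_t\ell_t<\infty$. In particular $Z_t\to Z_*$, and $\Theta_t$ is bounded.

\paragraph{Convergence of the weights.}
Let $P$ be the orthogonal projection onto $\ker C$, and let $V_*=\lim V_t$. The following three products converge.
\begin{itemize}\itemsep0pt
\item $\Theta_t\Xi^\top=\Gamma_t$, because its increments are positive semidefinite and $s_t$ is bounded.
\item $\Theta_t\Theta_0^\top P=G_tP=G_0P$, because $P\Theta_t=P\Theta_0$ and $P\Xi=0$.
\item $\Theta_tV_*=M_t(Z_*-Z_t)$, which tends to zero.
\end{itemize}
It remains to check that the columns of $\Xi^\top$, $\Theta_0^\top P$ and $V_*$ span $\R^{m+d}$. Let $v=(z,x)$ be orthogonal to all of them. The first two conditions say that $Cz=Tx$ and that $M_0(z-Z_0x)$ lies in the range of $C^\top$. As in the first paragraph, they force $z=Z_*x$. So $v=V_*x$, and the third condition gives $v=0$.

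Hence $\Theta_t$ converges. Its limit satisfies $M_\infty(I+Z_*Z_*^\top)M_\infty^\top=G_\infty\succeq G_0\succ0$, so it is well posed. Its equilibrium map is $Z_*$, and $CZ_*=T$.

\paragraph{The two step rules.}
For the normalized rule, induction shows that $\Theta_t$ is a rational function of $\eta$ with value $\Theta_0$ at $\eta=0$. Thus $\det M_t$ is a nonzero rational function, and each $t$ excludes finitely many $\eta$.

For clipping, $\eta_t=\eta\min\{1,b/\|g_t\|_F\}$, where $g_t=\Xi V_t\Sigma V_t^\top$ and $b>0$. Since $\|g_t\|_F\le\|\Xi\|_FN_t$ and $N_t\ge\tr\Sigma$, we have $\eta_tN_t\ge\eta\min\{\tr\Sigma,\,b/\|\Xi\|_F\}$. If $N_t\le2\alpha$, then $\eta_tN_t\le2\alpha\eta$. Otherwise \eqref{eq:ab} gives
\[
\|g_t\|_F\|\Xi\|_F\ge\langle g_t,\Xi\rangle\ge\nu\ell_t\ge\nu N_t/(2\beta),
\]
so $\eta_tN_t\le2\eta b\beta\|\Xi\|_F/\nu$. \qed

\section{Implicit regularization phenomena}\label{app:reg}

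In this appendix $C=I$, so $\Xi=[\,I,-T\,]$ and $\Xi\Xi^\top=S$.

\subsection{Proof of Theorem \ref{thm:bias}}
Here $\Gamma_0=G_0=I$. Write $M,\Gamma,G$ for the limits provided by Theorem~\ref{thm:main}. Proposition~\ref{prop:laws} shows that $\Gamma$ is symmetric and that
\[
I\preceq G\preceq I+\eta_+(\Gamma-I)\preceq\Gamma .
\]
Since $\Theta_\infty=M\Xi$, we have $\Gamma=MS$ and $G=MSM^\top$. Equivalently,
\[
M=\Gamma S^{-1}=G\Gamma^{-1},\qquad S^{-1}=\Gamma^{-1}G\,\Gamma^{-1}.
\]
Hence $\Gamma^{-2}\preceq S^{-1}\preceq\Gamma^{-1}$. The square root is operator monotone and inversion reverses order, so $S^{1/2}\preceq\Gamma\preceq S$. The matrix $M$ is similar to $S^{-1/2}\Gamma S^{-1/2}$, which lies between $S^{-1/2}$ and $I$. This locates the spectrum of $W_\infty=I-M$.

Next, $S^{-1}\preceq\Gamma^{-2}+\eta_+\Gamma^{-1}\preceq(\Gamma^{-1}+\frac{\eta_+}2I)^2$. Thus $0\preceq S^{-1/2}-\Gamma^{-1}\preceq\frac{\eta_+}2I$. Also $\|M-\Gamma^{-1}\|\le\|G-I\|\le\eta_+(\|S\|-1)$. Adding the two bounds gives $\|M-S^{-1/2}\|\le\eta_+\|S\|$.

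For the rate, subtract $\Theta_{t+1}V_t=\Xi H_tV_t$ from $\Theta_{t+1}V_{t+1}=0$. This yields
\[
R_{t+1}=R_t-\eta_tM_{t+1}^{-1}R_t\,\Sigma(I+Z_t^\top Z_t).
\]
The linear maps acting on $R_t$ converge. Their limit has eigenvalues $1-\eta\lambda_j/(N_\infty\mu_i)$, where $\mu_i\in[\|S\|^{-1/2},1]$ are the eigenvalues of $M$, and $\lambda_j\ge\lambda_{\min}(\Sigma)$ are those of $\Sigma(I+T^\top T)$. Since $N_\infty=\sum_j\lambda_j$, these numbers lie in $[0,1-\eta\lambda_{\min}(\Sigma)/N_\infty]$. The claim follows by using norms in which the operator norm of the limit is arbitrarily close to its spectral radius. \qed

\subsection{Proof of Theorem \ref{thm:generic}}
We use the standard center-stable manifold argument. On $\{\det M\ne0\}$ the iteration is a rational map $\Phi(\Theta)=\Theta+h(\Theta)$, where $h$ depends only on $Z$ and so is homogeneous of degree zero. Thus $D\Phi(s\Theta)\to I$ as $s\to\infty$, and $\det D\Phi$ is a nonzero rational function. Outside a closed null set, $\Phi$ is a local diffeomorphism. Preimages of null sets are therefore null. In particular, almost every orbit is well posed, and by Theorem~\ref{thm:main} it converges to a well-posed point with $Z=T$.

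At such a point $\Xi V=0$, and a perturbation $X$ of $\Theta$ changes $Z$ to first order by $-M^{-1}XV$. Hence
\[
D\Phi[X]=X-M^{-1}XH,\qquad H=\eta V\Sigma V^\top/N .
\]
Call the point \emph{bad} if $M$ has an eigenvalue $\mu$ with $\operatorname{Re}\mu\le0$. For a positive eigenvalue $\omega$ of $H$, the eigenvalue $1-\omega/\mu$ of $D\Phi$ then has modulus larger than one.

At a bad point, split the space into the invariant subspace $E_u\ne\{0\}$ for the eigenvalues of modulus larger than one and the complementary invariant subspace $E_c$. Choose norms and $1<\rho_1<\rho_2$ such that $D\Phi$ expands $E_u$ by at least $\rho_2$ and has norm at most $\rho_1$ on $E_c$. Take two distinct points of a small closed ball around the bad point, and suppose that the $E_u$ component of their difference is at least as long as the $E_c$ component. While both orbits stay in the ball, this property persists and the difference grows geometrically.

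The closed set of points whose orbits never leave the ball therefore meets each translate of $E_u$ at most once. By Fubini's theorem it is null. The interiors of countably many such balls cover the bad points, and an orbit converging to a bad point eventually enters one of these null sets. The corresponding initializations form a null set. \qed

\subsection{Proof of Theorem \ref{thm:gd}}
Let $L=\ell/2$. The exact flow is $\dot\Theta=-\nabla L=-M^{-\top}R\Sigma V^\top$. It conserves $\Theta\Theta^\top=I$, so $M^{-1}M^{-\top}=I+ZZ^\top$. Since $L$ decreases, $Z$ is bounded and the flow is global. Moreover,
\begin{equation}\label{eq:pl}
\|\nabla L\|_F^2\ge\|R\Sigma\|_F^2\ge2\lambda_{\min}(\Sigma)L .
\end{equation}
Hence $L\to0$, and the length of the path after time $t$ is at most $\sqrt{2L(t)/\lambda_{\min}(\Sigma)}$. Let $A(T,\Sigma)$ denote the limit of $M^{-1}$. It satisfies $AA^\top=S$ and $\det A>0$.

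The next lemma describes the effect of adding an input with small variance and a large target.

\begin{lemma}\label{lem:add}
Let $A=A(T,\Sigma)$, let $w$ be a unit vector, and let $q=A^\top w/\|A^\top w\|$. Then
\[
\lim_{\tau\to\infty}\ \lim_{\epsilon\to0}\ \tau^{-1}A\big([\,T,\tau w\,],\operatorname{diag}(\Sigma,\epsilon)\big)=wq^\top .
\]
\end{lemma}

We use the following form of the Tikhonov--Fenichel theorem \cite{fenichel,katz}. Let $L_0,L_1$ be smooth. Suppose that the minimizers of $L_0$ form a manifold $\mathcal N$, and that the Hessian of $L_0$ is positive definite in the directions normal to $\mathcal N$. Suppose that the gradient flow of $L_0$ from a given point converges to $p\in\mathcal N$, and that the gradient flow $\Theta^0$ of $L_1|_{\mathcal N}$ from $p$ is global. Then the gradient flow $\Theta^\epsilon$ of $L_0+\epsilon L_1$ from the given point satisfies $\Theta^\epsilon(s/\epsilon)\to\Theta^0(s)$, uniformly on compact subsets of $(0,\infty)$.

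\begin{proof}[Proof of Lemma \ref{lem:add}]
\emph{The limit $\epsilon\to0$.} Let $U$ denote the old columns of the input matrix and $u$ the new one. The loss is $L=L_0+\epsilon L_1$, where $L_0$ is the old loss and
\[
L_1=\tfrac12\|e\|^2,\qquad e=\tau w-z,\qquad z=Bu,\qquad B=M^{-1}.
\]
Here $\mathcal N=\{U=MT\}$. The Hessian condition holds because $(M,U,u)\mapsto M^{-1}U$ is a submersion. In the coordinates $(M,u)$, the squared norm induced on $\mathcal N$ is $\tr(MSM^\top)+\|u\|^2$. The reduced flow is therefore
\begin{equation}\label{eq:reduced}
u'=B^\top e,\qquad M'=-B^\top e\,z^\top S^{-1},\qquad u(0)=0,\quad M(0)=A^{-1}.
\end{equation}
It conserves $MSM^\top+uu^\top=I$. Hence
\begin{equation}\label{eq:z}
\|u\|\le1,\qquad BB^\top=S+zz^\top\succeq I,\qquad z'=(1+z^\top S^{-1}z)\,BB^\top e .
\end{equation}
So $e$ decays exponentially, and the reduced flow is global and converges.

We check that the endpoints converge as well. With $\lambda=\lambda_{\min}(\Sigma)$, the first inequality of \eqref{eq:pl} gives $\dot L\le-2\lambda L_0=-2\lambda(L-\epsilon L_1)$. Integrating over $[s/\epsilon,2s/\epsilon]$, we find
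\[
\limsup_{\epsilon\to0}\ \epsilon^{-1}L\big(\Theta^\epsilon(2s/\epsilon)\big)\le L_1(\Theta^0(s)).
\]
For $\epsilon\le\lambda$ the remaining length of the path is at most $\sqrt{2L/\epsilon}$. Thus
\[
\limsup_{\epsilon\to0}\|\Theta^\epsilon(\infty)-\Theta^0(2s)\|_F\le\sqrt{2L_1(\Theta^0(s))}.
\]
Letting $s\to\infty$ gives $\Theta^\epsilon(\infty)\to\Theta^0(\infty)$.

\emph{The limit $\tau\to\infty$.} Along \eqref{eq:reduced}, the quantity $\rho=\tau-\|e\|$ increases from $0$, and $\|z\|\ge\rho$. By \eqref{eq:z},
\[
\rho'=(1+z^\top S^{-1}z)\frac{\|B^\top e\|^2}{\|e\|}\ge\Big(1+\frac{\rho^2}{\|S\|}\Big)\|u'\| .
\]
Once $\rho$ has reached a value $\rho_0>0$, the vector $u$ therefore moves by at most $\|S\|/\rho_0$, uniformly in $\tau$.

For the initial phase, use the time variable $\tau s$. This replaces $e$ in \eqref{eq:reduced} by $w-z/\tau$. As $\tau\to\infty$, the solution converges to that of the system with $e=w$, on compact subintervals of its interval of existence. Substitution shows that the latter solution is
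\[
u=\sin\phi\;q,\qquad M=\big(I-(1-\cos\phi)qq^\top\big)A^{-1},\qquad z=\tan\phi\;Aq,
\]
where $\phi'=\|A^\top w\|/\cos^2\phi$ and $\phi$ runs through $[0,\pi/2)$. At the time corresponding to a fixed $\phi>0$, we have $\rho\to w^\top z=\|A^\top w\|\tan\phi$. Hence
\[
\limsup_{\tau\to\infty}\|u(\infty)-q\|\le1-\sin\phi+\frac{\|S\|}{\|A^\top w\|\tan\phi}.
\]
Letting $\phi\to\pi/2$ gives $u(\infty)\to q$.

Finally, at the endpoint $Bu=\tau w$. By \eqref{eq:z},
\[
(B-\tau wu^\top)(B-\tau wu^\top)^\top=S-\tau^2(1-\|u\|^2)ww^\top\preceq S .
\]
Thus $B/\tau\to wq^\top$.
\end{proof}

Let $w_1,w_2,w_3\in\R^2$ be the unit vectors at angles $0$, $\pi/3$ and $2\pi/3$. With a single input and target $\tau_1w_1$, the flow changes only the first diagonal entry of $M$. Its limit is therefore
\[
A_1=I+\Big(\sqrt{1+\tau_1^2}-1\Big)w_1w_1^\top .
\]
Since $w_1^\top w_2>0$, the direction of $A_1^\top w_2$ tends to $w_1$ as $\tau_1\to\infty$. Lemma~\ref{lem:add} then gives a problem with two inputs for which $A_2/\tau_2$ is arbitrarily close to $w_2w_1^\top$.

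Since $w_2^\top w_3>0$, the direction of $A_2^\top w_3$ is again arbitrarily close to $w_1$. A second application gives a problem with three inputs for which $A_3/\tau_3$ is arbitrarily close to $w_3w_1^\top$.

The matrix $w_3w_1^\top$ has trace $-1/2$ and determinant $0$. So we can arrange that $A_3$ has negative trace and real eigenvalues. As $\det A_3>0$, both eigenvalues are negative. Both eigenvalues of $W_\infty=I-A_3^{-1}$ therefore exceed one. \qed

\section{Convergence for nonlinear units}\label{app:nl}

\subsection*{Proof of Theorem \ref{thm:nl}}
Let $D_t=[\,W_*-W_t,\ U_*-U_t\,]$, $v=(z_t,x_t)$ and $e=y_t-z_t$. Denote the two preactivations by $p=W_tz_t+U_tx_t$ and $p_*=W_*y_t+U_*x_t$. Then $D_tv=p_*-p-W_*e$.

Since $e=\sigma(p_*)-\sigma(p)$ and $\sigma$ is nondecreasing and $1$-Lipschitz, we have $e^\top(p_*-p)\ge\|e\|^2$. Hence $e^\top D_tv\ge\mu\|e\|^2$. By \eqref{eq:nl}, $D_{t+1}=D_t-\eta ev^\top$, so
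\[
\|D_{t+1}\|_F^2\le\|D_t\|_F^2-2\eta\mu\|e\|^2+\eta^2(m+r^2)\|e\|^2\le\|D_t\|_F^2-\eta\mu\|e\|^2 .
\]
Summing over $t$ completes the proof. \qed

\end{document}
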